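\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\Lin}{Lin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\di}{\mathsf{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Leb}{\mathscr{L}}
\newcommand{\Haus}{\mathscr{H}}
\newcommand{\ProbTwo}{\mathscr{P}_2}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The sharp condition for existence and uniqueness of optimal transport maps on Alexandrov spaces}
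\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise the source measures for which Brenier's theorem holds on a finite-dimensional Alexandrov space with curvature bounded below, for the cost $\di^2$ and marginals with finite second moment. They are exactly the measures that vanish on the singular set and on all $c-c$ hypersurfaces. This answers a question of Rajala and Schultz. Moreover, the existence of an optimal map to a single absolutely continuous target implies existence and uniqueness of optimal maps to all targets. For an arbitrary source and an absolutely continuous target, we prove that the mass at almost every point is spread into a rectifiable measure whose dimension does not depend on the target.
\end{abstract}

\section{Introduction}

Let $(\X,\di)$ be a Polish metric space and let $\ProbTwo(\X)$ be the set of its Borel probability measures with finite second moment. Given $\mu,\nu\in\ProbTwo(\X)$, the Monge problem for the cost $c=\di^2/2$ is
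\begin{equation}\label{eq:M}
\inf\Big\{\int c(x,T(x))\de\mu(x)\,:\,T\colon\X\to\X\text{ Borel},\ T_\#\mu=\nu\Big\},\tag{M}
\end{equation}
and its Kantorovich relaxation is
\begin{equation}\label{eq:K}
\min\Big\{\int c\de\pi\,:\,\pi\text{ a measure on $\X\times\X$ with marginals $\mu$ and $\nu$}\Big\}.\tag{K}
\end{equation}
Minimisers of \eqref{eq:K} are called optimal plans. We call $T$ an optimal map if the plan $(\id,T)_\#\mu$ that it induces is optimal, in which case $T$ solves \eqref{eq:M}. A basic problem of the theory is to identify the measures $\mu$ that admit an optimal map to every $\nu$.

In the smooth setting the answer is known. Absolute continuity of $\mu$ is sufficient, by the theorems of Brenier \cite{Bre} and McCann \cite{McC}. In $\R^n$ it is enough that $\mu$ vanishes on the \emph{$c-c$ hypersurfaces}, that is, on the graphs in some linear coordinates of differences of two convex functions on $\R^{n-1}$, see \cite{Zaj,GM}. Gigli \cite{Gig11} proved that on Riemannian manifolds this condition, read in charts, is both sufficient and necessary.

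In nonsmooth spaces the available results give sufficient conditions. Most of them combine a non-branching assumption with absolute continuity with respect to a good reference measure, see for instance \cite{Gig12,AR,CH,Kell}. Li, Magnabosco and Schultz \cite{LMS} dispense with the reference measure. They work in \emph{locally-uniformly non-branching} spaces, a class modelled on Alexandrov spaces, and require $\mu$ to be \emph{densely scattered}, i.e.\ to be doubling on its support and to have positive lower density in every geodesic cone at almost every point. On Alexandrov spaces themselves, Bertrand treated absolutely continuous measures \cite{Ber08} and later measures vanishing on $c-c$ hypersurfaces \cite{BerH}. Rajala and Schultz \cite{RS} gave a geometric proof for purely $(n-1)$-unrectifiable measures, and left open whether the condition on $c-c$ hypersurfaces is a characterisation in this setting.

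In this paper we show that it is. From now on, $(\X,\di)$ is a complete Alexandrov space of dimension $2\le n<\infty$ with curvature bounded below, possibly with boundary. A point $x$ is \emph{regular} if its tangent cone $T_x$ is isometric to $\R^n$, and \emph{singular} otherwise. A $c-c$ hypersurface in $\X$ is the preimage of a Euclidean one under one of Perelman's DC charts, recalled in (A4) below. These charts need not cover the singular set, which must therefore be listed separately. A function $g$ on an open set is \emph{$\lambda$-concave} if $t\mapsto g(\gamma_t)-\lambda t^2/2$ is concave along unit speed geodesics, and \emph{semiconcave} if near each point it is Lipschitz and $\lambda$-concave for some $\lambda$. We call it \emph{differentiable} at $x$ if $x$ is regular and the differential $\D_xg\colon T_x\to\R$ is linear. In Section \ref{sec:1} we prove the following theorem.

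\begin{theorem}\label{thm:main1}
For $\mu\in\ProbTwo(\X)$ the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\nu\in\ProbTwo(\X)$ there is a unique optimal plan from $\mu$ to $\nu$, and it is induced by a map.
\item For some $\nu\in\ProbTwo(\X)$ with $\nu\ll\Haus^n$ there is an optimal map from $\mu$ to $\nu$.
\item The measure $\mu$ vanishes on the singular set and on every $c-c$ hypersurface.
\item Every semiconcave function is differentiable at $\mu$-almost every point of its domain.
\end{enumerate}
\end{theorem}

The sufficiency of (iii) is essentially Bertrand's result, and we include a short proof. Our contribution is its necessity, in a strong form: if (iii) fails, then \emph{every} absolutely continuous target is a counterexample. To our knowledge, the implication from (ii) to (i) is new even in $\R^n$. It relies on the curvature bound, as it fails in some locally-uniformly non-branching spaces (Proposition \ref{prop:example}).

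In Section \ref{sec:2} we describe what replaces the optimal map when $\mu$ is arbitrary. The vectors of $T_x$ that have an opposite form a Euclidean space $\Lin_x$. For $g$ semiconcave near $x$, the largest subspace of $\Lin_x$ on which $\D_xg$ is linear is
\[
\Lin_x(g):=\{w\in\Lin_x\,:\,\D_xg(w)+\D_xg(-w)=0\}.
\]
We write $\pi=\int\delta_x\otimes\pi_x\de\mu(x)$ for the disintegration of a plan.

\begin{theorem}\label{thm:main2}
For every $\mu\in\ProbTwo(\X)$ there is, up to $\mu$-null sets, a largest field of subspaces $T_\mu(x)\subset\Lin_x$ such that every semiconcave function $g$ satisfies $T_\mu(x)\subset\Lin_x(g)$ at $\mu$-almost every point of its domain. Set $m(x):=n-\dim T_\mu(x)$, and let $\pi$ be an optimal plan from $\mu$ to any $\nu\in\ProbTwo(\X)$. Then, for $\mu$-almost every $x$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\pi_x$ is concentrated on a countably $\Haus^{m(x)}$-rectifiable set, and is a Dirac mass if $m(x)=0$;
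\item if $\nu\ll\Haus^n$, then $\pi_x\ll\Haus^{m(x)}$.
\end{enumerate}
\end{theorem}

Thus all absolutely continuous targets split the mass at $x$ in the same number of dimensions, and no target splits it in more. There are closely related results in $\R^n$. Caravenna and Daneri \cite{CD} proved that the conditional measures of $\Leb^n$ on the faces of a convex function are equivalent to the Hausdorff measures of those faces. Aussedat \cite{Aus} decomposed a measure according to the number of directions in which optimal plans are able to split its mass. In that setting, the new information in Theorem \ref{thm:main2} is that every absolutely continuous target uses all the available directions. The definition of $T_\mu$ is the semiconcave counterpart of the differentiability property of the Alberti--Marchese bundle \cite{AM}.

In the smooth case, necessity is proved by turning a prescribed semiconcave function into a Kantorovich potential. This needs geodesics of definite length in all directions and two-sided second order bounds on $\di^2$ near the diagonal. Neither is available here: on a typical convex surface, most points are not interior to any geodesic \cite{Zam}, and $\mu$ may be concentrated on such points. We therefore do not construct a splitting plan. Instead, we cover the non-differentiability set of a semiconcave function by sets that we call \emph{ridges}, and approximate a measure on a ridge by finitely supported ones. Cyclical monotonicity then gives a packing estimate, independent of the number of atoms, for the components of the initial velocities along the ridge. To fill an absolutely continuous target, the velocities must spread in the remaining directions, and this survives in the limit. As in \cite{RS,LMS}, the estimate only compares two transport geodesics at a time.

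We recall that $\Gamma\subset\X\times\X$ is $c$-cyclically monotone if $\sum_ic(x_i,y_i)\le\sum_ic(x_i,y_{\sigma(i)})$ for all finite families $(x_i,y_i)\in\Gamma$ and all permutations $\sigma$. Let $\Geo(\X)$ be the space of constant speed minimising geodesics $\gamma\colon[0,1]\to\X$, and $e_t(\gamma):=\gamma_t$. A finite measure $\Pi$ on $\Geo(\X)$ is an \emph{optimal geodesic plan} if $(e_0,e_1)_\#\Pi$ is optimal. We use the following known facts.

\begin{prop}\label{prop:OT}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every optimal plan has $c$-cyclically monotone support and is of the form $(e_0,e_1)_\#\Pi$. All the plans $(e_s,e_t)_\#\Pi$ are then optimal. Optimality is preserved by restriction, and by weak limits of plans supported in a fixed compact set.
\item If $\nu\ll\Haus^n$, the optimal geodesic plan $\Pi$ from $\mu$ to $\nu$ is unique, and $\Pi$-almost every $\gamma$ is determined by $\gamma_1$.
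\end{enumerate}
\end{prop}

For (a) see \cite[Chapters 4, 5 and 7]{Vil}. For (b), every optimal plan starting from $\nu$ is induced by a map \cite{Ber08,RS}. Applying this to $(e_1,e_t)_\#\Pi$ for rational $t$ gives the second claim, and uniqueness follows by considering the average of two optimal geodesic plans.

\section{Proof of Theorem \ref{thm:main1}}\label{sec:1}

We fix a point $o\in\X$ and a countable dense set $D\subset\X$, and write $c_y:=c(\cdot,y)$. The space $\X$ is proper, geodesic and non-branching. In particular, the set $\G_R$ of geodesics with both endpoints in $\bar B_R(o)$ is compact. We begin with the facts from Alexandrov geometry that we need. For (A1)--(A3) we refer to \cite{BGP,BBI,Pet07}.

\begin{enumerate}[label=(A\arabic*)]
\item The tangent cone $(T_x,\di_x)$ is an $n$-dimensional cone of nonnegative curvature. It is the completion of the positive multiples of the initial velocities $\dot\gamma_0$ of geodesics from $x$, with $\di_x(\dot\gamma_0,s\dot\eta_0)=\lim_{t\downarrow0}\di(\gamma_t,\eta_{st})/t$. The product $\ip vw:=\frac12(|v|^2+|w|^2-\di_x(v,w)^2)$ is $|w|$-Lipschitz in $v$. For each subspace $L\subset\Lin_x$ the splitting theorem gives $T_x=L\times L^\perp$, where $L^\perp$ is a cone of nonnegative curvature and dimension $n-\dim L$. We write accordingly $w=(w',w'')$, so that $\ip vw=\ip{v'}{w'}+\ip{v''}{w''}$.

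\item By hinge comparison, for each $R\ge1$ there is $C_R$ such that geodesics $\gamma,\eta$ of length at most $R$ starting at the same point $x$ satisfy
\begin{align}
\di(\gamma_t,\eta_t)&\le C_R\,t\,\di_x(\dot\gamma_0,\dot\eta_0)\qquad\text{for }t\in[0,1],\label{eq:hinge}\\
c(\eta_1,\gamma_1)&\le c(x,\gamma_1)-\ip{\dot\gamma_0}{\dot\eta_0}+C_R|\dot\eta_0|^2.\label{eq:cosine}
\end{align}

\item The differential $\D_xg$ of a semiconcave function is its blow-up at $x$. It is Lipschitz, positively homogeneous and concave, and $g(\gamma_1)=g(x)+\D_xg(\dot\gamma_0)+o(|\dot\gamma_0|)$ for geodesics $\gamma$ from $x$. The functions $c_y$ are semiconcave, with constants that are locally uniform in $y$, and
\begin{equation}\label{eq:first}
\D_xc_y(w)=-\max\{\ip{\dot\gamma_0}{w}\,:\,\gamma_0=x,\ \gamma_1=y\}.
\end{equation}

\item The singular set is $\Haus^n$-null \cite{BGP,OS}. Every regular point lies in the domain of a \emph{DC chart} \cite{Per,AB}. This is a bi-Lipschitz map $\Phi=(\di(a_1,\cdot),\dots,\di(a_n,\cdot))$ from an open subset of $\X\setminus\{a_1,\dots,a_n\}$ onto an open subset of $\R^n$, such that a function $g$ is locally a difference of semiconcave functions if and only if $g\circ\Phi^{-1}$ is locally a difference of convex functions.
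\end{enumerate}

We also use Zaj\'i\v cek's theorem \cite{Zaj}: the non-differentiability points of a convex function on an open convex subset of $\R^n$ are covered by countably many $c-c$ hypersurfaces, which can be taken to be graphs over coordinate hyperplanes.

We call a set of geodesics \emph{monotone} if its pairs of endpoints form a $c$-cyclically monotone set. Let $\gamma,\bar\gamma$ belong to such a set, with initial points $x,\bar x$ and initial velocities $v,\bar v$. Let $w\in T_x$ and $\bar w\in T_{\bar x}$ be the initial velocities of a geodesic from $x$ to $\bar x$ and of its reverse. If $|v|,|\bar v|,|w|\le R$, exchanging the two endpoints and using \eqref{eq:cosine} twice gives
\begin{equation}\label{eq:mono}
\ip vw+\ip{\bar v}{\bar w}\le2C_R\,\di(x,\bar x)^2.
\end{equation}

For each $a\in D$ we choose a geodesic $\eta^{a,x}$ from $x$ to $a$, depending on $x\in\X$ in a Borel way. We enumerate as $\xi_l(x)$, $l\in\N$, the vector fields $s\dot\eta_0^{a,x}$ with $a\in D$ and $s>0$ rational.

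\begin{lemma}\label{lem:dense}
For every $x\in\X$, the map $\gamma\mapsto\dot\gamma_0$ is injective and continuous on the geodesics starting at $x$, and the vectors $\xi_l(x)$ are dense in $T_x$. Moreover, if $\gamma_0=x$ and $a_j\to\gamma_{1/2}$, then $\D_xc_{a_j}\to-\frac12\ip{\dot\gamma_0}{\cdot}$ pointwise.
\end{lemma}

\begin{proof}
Injectivity follows from \eqref{eq:hinge}. Let $\gamma^j\to\gamma$. Since $T_x$ is proper, we may assume that $\dot\gamma^j_0\to w$. We apply \eqref{eq:hinge} to $\gamma^j$ and $\gamma^i$, let $j\to\infty$, divide by $t$ and let $t\to0$. This gives $\di_x(\dot\gamma_0,\dot\gamma_0^i)\le C_R\di_x(w,\dot\gamma_0^i)$, whence $w=\dot\gamma_0$.

By non-branching, the only geodesic from $x$ to $\gamma_{1/2}$ is the first half of $\gamma$. If $a_j\to\gamma_{1/2}$, any geodesics from $x$ to $a_j$ converge to it, so their velocities converge to $\dot\gamma_0/2$. The remaining claims follow from (A1) and \eqref{eq:first}.
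\end{proof}

We now introduce our substitute for $k$-dimensional $c-c$ surfaces. It uses no chart, so it also makes sense inside the singular set.

\begin{definition}\label{def:ridge}
Let $0\le k<n$. A set $E\subset\X$ is a \emph{$k$-ridge} if there are $\Lambda\ge1$, bounded functions $u\colon E\to\R$ and $f\colon E\to\R^k$ and, for each $x\in E$, a $k$-dimensional subspace $L_x\subset\Lin_x$ and an affine map $P_x\colon L_x\to\R^k$, such that the following hold. First, $\diam E\le1/(4\Lambda)$. Second, for $x\in E$ and $q,\tilde q$ in the closed unit ball of $L_x$,
\begin{equation}\label{eq:P}
|P_x(q)|\le\Lambda,\qquad|P_x(q)-P_x(\tilde q)|\ge\tfrac12|q-\tilde q|.
\end{equation}
Third, for such $x$ and $q$, if $w=(w',w'')\in L_x\times L_x^\perp$ is the initial velocity of a geodesic from $x$ to $\bar x\in E$, then
\begin{equation}\label{eq:ridge}
u(\bar x)-u(x)+P_x(q)\cdot\big(f(\bar x)-f(x)\big)\le\ip q{w'}-|w''|+\Lambda|w|^2.
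\end{equation}
\end{definition}

No measurability is required in this definition. To produce ridges we use the next lemma, in which averaging over the space of directions is a device taken from Perelman's work, cf.\ \cite{Pet07}.

\begin{lemma}\label{lem:kink}
Let $g$ be semiconcave near $x$ and split $T_x$ along $L:=\Lin_x(g)$. Then there are $v_0,\dots,v_J\in T_x$ and $\delta>0$ such that
\[
\D_xg(w)-\sum_{j=0}^J\ip{v_j}{w}\le-\delta|w''|\qquad\text{for all }w\in T_x.
\]
\end{lemma}

\begin{proof}
Write $T_x=L\times N\times C$, where $N$ is the orthogonal complement of $L$ in $\Lin_x$ and $C=\Lin_x^\perp$, and write $w''=(e,\zeta)\in N\times C$. On $\Lin_x$, the function $\D_xg$ is the minimum of the functions $\ip p\cdot$ over a compact convex set of vectors $p$. The directions in which this set has zero width are those of $L$, so its affine hull is parallel to $N$. We take $v_0$ in its relative interior. If $\ell$ is the Lipschitz constant of $\D_xg$, we obtain for some $\delta>0$
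\[
\D_xg(w)\le\D_xg(w',e,0)+\ell|\zeta|\le\ip{v_0}{w}-\delta|e|+\ell|\zeta|.
\]
It remains to find $v_1,\dots,v_J\in C$ with $\sum_{j\ge1}\ip{v_j}{\zeta}\ge(\ell+\delta)|\zeta|$ for all $\zeta\in C$.

This is obvious if $C$ is a point or a half-line. Otherwise, the unit vectors of $C$ form a compact Alexandrov space $\Sigma$ of curvature at least $1$ and positive dimension. No two of them are opposite, so $\diam\Sigma<\pi$. For $\zeta\in\Sigma$, let $b(t)$ be the fraction of the volume of $\Sigma$ lying in $B_t(\zeta)$, and let $b_0(t)$ be the corresponding fraction in the unit sphere of the same dimension. The Bishop--Gromov inequality gives $b\ge b_0$. Hence the average of $\ip{\cdot}{\zeta}$ over $\Sigma$ equals
\[
\int_0^\pi\big(b(t)-b_0(t)\big)\sin t\de t\ge\int_{\diam\Sigma}^\pi\big(1-b_0(t)\big)\sin t\de t>0.
\]
We approximate this average by a finite sum, uniformly in $\zeta$, and rescale.
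\end{proof}

\begin{prop}\label{prop:cover}
Let $g$ be semiconcave on an open set $U$, and let $k<n$. Then $\{x\in U:\dim\Lin_x(g)=k\}$ is a countable union of $k$-ridges.
\end{prop}

\begin{proof}
Let $\mathcal F$ be the countable family of finite linear combinations, with nonnegative rational coefficients, of $g$ and of the functions $c_a$, $a\in D$. Fix $x$ in the given set, and split $T_x$ along $L_x:=\Lin_x(g)$.

By \eqref{eq:first}, for every $l$ some $F\in\mathcal F$ satisfies $\D_xF\le-\ip{\xi_l(x)}{\cdot}$. Lemma \ref{lem:dense} and (A1) therefore give, for every $v\in T_x$ and $\varepsilon>0$, a function $F\in\mathcal F$ and a vector $b\in L_x$ with $|b|<\varepsilon$ such that
\begin{equation}\label{eq:approx}
\D_xF(w)\le-\ip vw+\ip b{w'}+\varepsilon|w''|\qquad\text{for all }w\in T_x.
\end{equation}

Let $\bar b_1,\dots,\bar b_k$ be an orthonormal basis of $L_x$. Take $v_j$ and $\delta$ from Lemma \ref{lem:kink}, and an integer $A\ge2/\delta$. We let $u$ be the sum of $Ag$ and of the functions that \eqref{eq:approx} associates with the vectors $Av_0,\dots,Av_J$ and $2\sum_i\bar b_i$. We let $f_i$ be the function associated with $-\bar b_i$. Given $\varepsilon>0$, sufficiently accurate choices give $u,f_1,\dots,f_k\in\mathcal F$ with
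\[
\D_xu(w)\le\ip{b_0}{w'}-(2-\varepsilon)|w''|,\qquad\D_xf_i(w)\le\ip{b_i}{w'}+\varepsilon|w''|,
\]
where $b_0,\dots,b_k\in L_x$ satisfy $|b_0+2\sum_i\bar b_i|<\varepsilon$ and $|b_i-\bar b_i|<\varepsilon$ for $i\ge1$.

Define $P_x(q)=(P_1,\dots,P_k)$ by the equation $b_0+\sum_iP_ib_i=q$. As $\varepsilon\to0$, its solution tends to $P_i=2+\ip q{\bar b_i}$. We can therefore fix $\varepsilon\le1/(4k+1)$ so small that $P_x$ maps the closed unit ball into $[0,4]^k$ and satisfies the second inequality in \eqref{eq:P}. For $|q|\le1$ we then have
\begin{equation}\label{eq:infridge}
\D_x\big(u+P_x(q)\cdot f\big)(w)\le\ip q{w'}-|w''|.
\end{equation}

Finally, choose an integer $\Lambda\ge4n$, a point $a\in D$ and a rational $0<\rho\le1/(8\Lambda)$ such that $x\in B_\rho(a)$, $\bar B_{2\rho}(a)\subset U$, and $u+P\cdot f$ is $2\Lambda$-concave on $B_{2\rho}(a)$ for all $P\in[0,4]^k$. There are countably many possible data $(u,f,\Lambda,a,\rho)$. Geodesics between points with the same data stay in $B_{2\rho}(a)$, so for these points \eqref{eq:infridge} implies \eqref{eq:ridge}. Hence they form a $k$-ridge.
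\end{proof}

The next proposition is the packing estimate. Its model is the classical fact that the subdifferentials of a strictly convex function at different points are disjoint. As usual, $\Leb^0$ is the counting measure.

\begin{prop}\label{prop:packing}
For every $k$-ridge $E$ and every $R\ge1$ there is a constant $C(E,R)$ with the following property. Let $\G$ be a compact monotone set of geodesics of length at most $R$, such that $e_0(\G)$ is a finite subset of $E$. Set $V_x:=\{\dot\gamma_0:\gamma\in\G,\ \gamma_0=x\}$, and let $V_x'$ be the projection of $V_x$ to $L_x$. Then
\[
\sum_{x\in e_0(\G)}\Leb^k(V_x')\le C(E,R).
\]
\end{prop}

\begin{proof}
Let $x\ne\bar x$ be points of $E$, set $r:=\di(x,\bar x)$ and $h:=f(\bar x)-f(x)$, and take $w,\bar w$ as in \eqref{eq:mono}. Adding \eqref{eq:ridge} at $x$ and at $\bar x$, we obtain for $|q|,|\bar q|\le1$
\begin{equation}\label{eq:twopoint}
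\big(P_x(q)-P_{\bar x}(\bar q)\big)\cdot h\le\ip q{w'}-|w''|+\ip{\bar q}{\bar w'}-|\bar w''|+2\Lambda r^2.
\end{equation}
We first choose $\bar q=0$ and $q$ such that $\ip q{w'}=-|w'|$. This gives $-2\Lambda|h|\le-r+2\Lambda r^2\le-r/2$, and so
\begin{equation}\label{eq:colip}
r\le4\Lambda|h|.
\end{equation}
If $k=0$, it follows that $E$ has at most one point and we are done.

Next we take $v\in V_x$ and $\bar v\in V_{\bar x}$, and choose $q=v'/R$ and $\bar q=\bar v'/R$. Since $|v''|\le R$, we have $\ip q{w'}-|w''|\le\ip vw/R$, and likewise at $\bar x$. Combining \eqref{eq:twopoint}, \eqref{eq:mono} and \eqref{eq:colip}, we find
\[
\big(P_x(q)-P_{\bar x}(\bar q)\big)\cdot h\le2(C_R+\Lambda)r^2\le M|h|^2,\qquad M:=32\Lambda^2(C_R+\Lambda).
\]
The points $z:=P_x(q)+2Mf(x)$ and $\bar z:=P_{\bar x}(\bar q)+2Mf(\bar x)$ thus satisfy $(z-\bar z)\cdot h\le-M|h|^2<0$. Consequently, the compact sets
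\[
Z_x:=P_x(V_x'/R)+2Mf(x)\subset\R^k
\]
are pairwise disjoint. They lie in the closed ball of radius $\Lambda+2M\sup_E|f|$ about the origin, and $\Leb^k(Z_x)\ge(2R)^{-k}\Leb^k(V_x')$ by \eqref{eq:P}. The estimate follows.
\end{proof}

Angles need not vary continuously with their vertex. To pass to the limit in spite of this, we use a lemma of Scorza-Dragoni type for the functions
\[
s_l(\gamma):=\di_{\gamma_0}\big(\dot\gamma_0,\xi_l(\gamma_0)\big),\qquad l\in\N.
\]

\begin{lemma}\label{lem:lusin}
For all $R,\varepsilon>0$ there is a compact set $K\subset\bar B_R(o)$ with $\mu(\bar B_R(o)\setminus K)<\varepsilon$ such that the restriction of every $s_l$ to $\G_R\cap e_0^{-1}(K)$ is continuous.
\end{lemma}

\begin{proof}
The functions $s_l$ are Borel by the formula for $\di_x$ in (A1), and continuous on each fibre of $e_0$ by Lemma \ref{lem:dense}. Let $O$ range over a countable base of $\G_R$, and $I$ over the open intervals with rational endpoints. The sets $A_{l,O,I}:=e_0(O\cap\{s_l\notin I\})$ are analytic, hence $\mu$-measurable. By Lusin's theorem we can choose $K$ so that each of them intersects $K$ in a closed set.

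Let $\gamma\in\G_R$ with $\gamma_0\in K$ and $s_l(\gamma)\in I$. Continuity on the fibre gives $O\ni\gamma$ with $\gamma_0\notin A_{l,O,I}$. Then $O\cap e_0^{-1}(K\setminus A_{l,O,I})$ is a relative neighbourhood of $\gamma$ on which $s_l\in I$.
\end{proof}

Given an optimal geodesic plan $\Pi$ starting from $\mu$, we write $\Pi=\int\Pi_x\de\mu(x)$ for its disintegration with respect to $e_0$. We denote by $\sigma_x$ the law of $\dot\gamma_0$ under $\Pi_x$, which is a Borel probability measure on $T_x$.

\begin{theorem}\label{thm:spread}
Let $\mu,\nu\in\ProbTwo(\X)$ with $\nu\ll\Haus^n$, and let $\Pi$ be the optimal geodesic plan from $\mu$ to $\nu$. If $g$ is semiconcave on an open set $U$, then
\[
\sigma_x\ll\Haus^{\,n-\dim\Lin_x(g)}\qquad\text{for $\mu$-almost every }x\in U.
\]
\end{theorem}

\begin{proof}
The claim is trivial where $\dim\Lin_x(g)=n$. By Proposition \ref{prop:cover}, it suffices to fix a $k$-ridge $E$ and to prove that $\sigma_x\ll\Haus^{n-k}$ for all $x\in E$ outside a $\mu$-null set.

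Let $\varrho$ be a Borel density of $\nu$, and let $R\ge1$ be an integer with $E\subset\bar B_R(o)$. Set $\mathcal A_R:=\{\gamma\in\G_R:\varrho(\gamma_1)\le R\}$, and let $\sigma_x^R$ be the image of $\Pi_x|_{\mathcal A_R}$ under $\gamma\mapsto\dot\gamma_0$. For almost every $x$, these measures increase to $\sigma_x$ as $R\to\infty$. Take $K$ from Lemma \ref{lem:lusin}, and let $F\subset K$ be the closure of $E\cap K$. Since $R$ is arbitrarily large and $\varepsilon$ is arbitrarily small, it is enough to prove that $\sigma_x^R\ll\Haus^{n-k}$ for $\mu$-almost every $x\in F$.

\textbf{Step 1}: discretisation. Let $\hat\Pi$ be the restriction of $\Pi$ to $\mathcal A_R\cap e_0^{-1}(F)$, which we may assume to be nonzero. It is optimal between its marginals $\hat\mu$ and $\hat\nu$, and $\hat\nu\le R\,\Haus^n$. Choose measures $\mu_j$ with the same mass as $\hat\mu$, supported on finite subsets of $E\cap K$ and converging weakly to $\hat\mu$. Let $\Pi_j$ be the optimal geodesic plan from $\mu_j$ to $\hat\nu$. These plans live on the compact set $\G_R\cap e_0^{-1}(K)$, and they converge weakly to $\hat\Pi$ by Proposition \ref{prop:OT}.

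We apply Proposition \ref{prop:packing} to $\supp\Pi_j$, denoting the corresponding sets by $V_{j,x}$ and $V'_{j,x}$. The measures
\[
\lambda_j:=\sum_{x\in\supp\mu_j}\Leb^k(V'_{j,x})\,\delta_x
\]
have mass at most $C(E,2R)$. Along a subsequence, they converge weakly to a finite measure $\lambda$ on $K$.

\textbf{Step 2}: an estimate at each atom. Let $x\in\supp\mu_j$, and let $B\subset T_x$ be a ball of radius $r$. Then $V_{j,x}\cap B\subset V'_{j,x}\times B''$, where $B''$ is a ball of radius $r$ in $L_x^\perp$. By the Bishop--Gromov inequality, for $\tau<r$ the ball $B''$ is covered by $C(n)(r/\tau)^{n-k}$ balls of radius $\tau$. As $\tau\to0$, the compact set $V'_{j,x}$ is covered by $(\Leb^k(V'_{j,x})+o(1))\tau^{-k}$ cubes of side $\tau$. Hence
\[
\Haus^n(V_{j,x}\cap B)\le C'(n)\,r^{n-k}\Leb^k(V'_{j,x}).
\]
The map $\dot\gamma_0\mapsto\gamma_1$ is $C_{2R}$-Lipschitz on $V_{j,x}$ by \eqref{eq:hinge}, and $(e_1)_\#\Pi_j\le R\,\Haus^n$. We deduce that
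\begin{equation}\label{eq:atom}
\Pi_j\big(\{\gamma:\gamma_0=x,\ \dot\gamma_0\in B\}\big)\le C\,r^{n-k}\lambda_j(\{x\}),
\end{equation}
with $C$ independent of $j$, $x$ and $B$.

\textbf{Step 3}: passage to the limit. For $l\in\N$ and $r>0$, the set $\{s_l<r\}$ is relatively open in $\G_R\cap e_0^{-1}(K)$. For every continuous $\chi\colon K\to[0,\infty)$, estimate \eqref{eq:atom} therefore gives
\begin{align*}
\int_F\chi(x)\,\sigma_x^R\big(B_r(\xi_l(x))\big)\de\mu(x)&=\int_{\{s_l<r\}}\chi(\gamma_0)\de\hat\Pi(\gamma)\\
&\le\liminf_{j\to\infty}\int_{\{s_l<r\}}\chi(\gamma_0)\de\Pi_j(\gamma)\le C\,r^{n-k}\int\chi\de\lambda.
\end{align*}
Let $\theta\in L^1(\mu)$ be the density of the absolutely continuous part of $\lambda$ with respect to $\mu$. Since $\chi$ is arbitrary, for $\mu$-almost every $x\in F$ we have
\[
\sigma_x^R\big(B_r(\xi_l(x))\big)\le C\,\theta(x)\,r^{n-k}\qquad\text{for all $l\in\N$ and all rational $r>0$}.
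\]
The vectors $\xi_l(x)$ are dense, so the same bound holds for every ball of $T_x$. Thus $\sigma_x^R$ vanishes on $\Haus^{n-k}$-null sets.
\end{proof}

The bound in the opposite direction comes from the usual first order condition.

\begin{lemma}\label{lem:potentials}
For every optimal plan $\pi$ there are semiconcave functions $\varphi_R\colon\X\to\R$, $R\in\N$, with the following property. For each $x\in\X$, the initial velocities of all geodesics $\gamma$ with $\gamma_0=x$ and $(x,\gamma_1)\in\supp\pi$ have the same projection to $\bigcap_R\Lin_x(\varphi_R)$.
\end{lemma}

\begin{proof}
The set $\Gamma_R:=\supp\pi\cap(\bar B_R(o)\times\bar B_R(o))$ is $c$-cyclically monotone. If it is empty, we set $\varphi_R:=0$. Otherwise, Rockafellar's construction \cite[proof of Theorem 5.10]{Vil} gives a real-valued infimum $\varphi_R$ of functions $c_y+\text{const}$, with $y\in\bar B_R(o)$, such that $\varphi_R-c_y$ has a maximum at $x$ whenever $(x,y)\in\Gamma_R$. It is semiconcave by (A3).

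If $\gamma_0=x$ and $(x,\gamma_1)\in\Gamma_R$, then $\D_x\varphi_R\le-\ip{\dot\gamma_0}{\cdot}$ by \eqref{eq:first}. On $\Lin_x(\varphi_R)$ both sides are linear, so they are equal. This applies to any two of the given geodesics once $R$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
Clearly (i) implies (ii).

\textbf{(ii) implies (iv).} Let $\Pi$ be the optimal geodesic plan from $\mu$ to $\nu$. For $\Pi$-almost every $\gamma$, the point $\gamma_0$ determines $\gamma_1$ by assumption, and $\gamma_1$ determines $\gamma$ by Proposition \ref{prop:OT}. Hence $\sigma_x$ is a Dirac mass for almost every $x$. For any semiconcave $g$, Theorem \ref{thm:spread} then forces $\dim\Lin_x(g)=n$ almost everywhere in its domain. This means that $x$ is regular and $\D_xg$ is linear.

\textbf{(iv) implies (i).} Let $\pi$ be an optimal plan from $\mu$. The functions of Lemma \ref{lem:potentials} satisfy $\bigcap_R\Lin_x(\varphi_R)=T_x$ for almost every $x$. For such $x$ there is at most one $y$ with $(x,y)\in\supp\pi$, because a geodesic is determined by its initial velocity. So every optimal plan is induced by a map. Applied to the average of two optimal plans, this also gives uniqueness.

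\textbf{(iv) implies (iii).} Taking $g=0$, we see that almost every point is regular. Let $\Phi$ be a DC chart, and let $S=\Phi^{-1}(\{z_n=h(z_1,\dots,z_{n-1})\})$ in some linear coordinates, where $h$ is a difference of convex functions. The function $G(z):=|z_n-h(z_1,\dots,z_{n-1})|$ is also a difference of convex functions. By (A4) and (iv), $G\circ\Phi$ has a linear differential at almost every point of the chart. At a point $x\in S$, where $G\circ\Phi$ is minimal, a linear differential would vanish, and (A3) would give $G\circ\Phi=o(\di(x,\cdot))$. This is impossible, since $\Phi$ is bi-Lipschitz and $G$ grows with slope one in the direction of $z_n$. Hence $\mu(S)=0$.

\textbf{(iii) implies (iv).} Let $g$ be semiconcave. Countably many DC charts cover the regular points of its domain, so we work in one chart $\Phi$. By (iii), (A4) and Zaj\'i\v cek's theorem, almost every $x$ is regular and such that $g\circ\Phi^{-1}$ and all the $c_a\circ\Phi^{-1}$, $a\in D$, are differentiable at $\Phi(x)$. By the chain rule, $\D_xg$ and all the $\D_xc_a$ then belong to the linear span $W$ of the $n$ functions $\D_x\Phi_i$. This space is closed under pointwise limits, so by Lemma \ref{lem:dense} it contains all linear functions on $T_x=\R^n$. As $\dim W\le n$, it contains nothing else. Therefore $\D_xg$ is linear.
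\end{proof}

We close the section by showing that the curvature bound cannot be replaced by the non-branching condition of \cite{LMS}. The norm below is strictly convex and $C^1$ away from the origin, so it is locally-uniformly non-branching by \cite[Proposition 3.7]{LMS}.

\begin{prop}\label{prop:example}
On $\R^2$ with the norm $\|x\|=(|x_1|^{3/2}+|x_2|^{3/2})^{2/3}$ there is a compactly supported probability measure that satisfies \textup{(ii)} but not \textup{(i)}.
\end{prop}

\begin{proof}
Let $t_1,t_2,\dots$ be independent and uniformly distributed in $\{0,1,2\}$. Let $\mu$ be the law of
\[
\Big(\sum_{j\ge1}t_j4^{-j},\ \frac1{10}\sum_{j\ge1}\mathbf 1_{\{t_j=1\}}8^{-j}\Big),
\]
and let $K$ be its support. If the digits of $x,\bar x\in K$ first differ at place $j$, then $|x_1-\bar x_1|\ge4^{-j}/3$ and $|x_2-\bar x_2|\le\frac4{35}8^{-j}$. It follows that
\begin{equation}\label{eq:flat}
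\tfrac32|x_2-\bar x_2|<|x_1-\bar x_1|^{3/2}.
\end{equation}
Since $|1+s|^{3/2}\ge1+\frac32s$, we obtain $\|x\pm(0,1)-\bar x\|>1$. Thus $x$ is the unique point of $K$ nearest to $x\pm(0,1)$. The plan that sends half of the mass at $x$ to each of these two points is therefore the only optimal plan between its marginals, and (i) fails.

We claim that $\mu$ vanishes on all $c-c$ graphs over the coordinate axes. By \eqref{eq:flat}, a locally Lipschitz graph over the second axis meets $K$ in a finite set. Suppose that $A:=K\cap\{x_2=h(x_1)\}$ has positive measure, with $h$ a difference of convex functions. Approximating $A$ by sets that depend on finitely many digits, we see that the probability that all three choices of the $j$-th digit give points of $A$ tends to $\mu(A)$. For large $j$, such a triple thus exists for at least $\frac12\mu(A)3^{j-1}$ choices of the first $j-1$ digits. These triples lie over disjoint intervals, and the two consecutive slopes in each are $\pm2^{-j}/10$. The variation of $h'$ on $[-1,1]$ is then at least a fixed positive multiple of $(3/2)^j$ for all large $j$, which is a contradiction.

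Now let $\nu$ be the uniform measure on the unit disc centred at $(5,5)$. The cost is smooth near $[-1,1]^2\times\supp\nu$, so a Kantorovich potential $\varphi$ is semiconcave on $(-1,1)^2$ in the Euclidean sense. By the claim and Zaj\'i\v cek's theorem, $\varphi$ is differentiable $\mu$-almost everywhere. The equation $\nabla\varphi(x)=\nabla_xc(x,y)$ determines $y$, because the squared norm is strictly convex. Hence (ii) holds.
\end{proof}

\section{Proof of Theorem \ref{thm:main2}}\label{sec:2}

We first prove the theorem at the level of initial velocities.

\begin{prop}\label{prop:field}
For every $\mu\in\ProbTwo(\X)$, the largest field $T_\mu$ of Theorem \ref{thm:main2} exists. Let $\Pi$ be an optimal geodesic plan from $\mu$ to $\nu\in\ProbTwo(\X)$. Then, for $\mu$-almost every $x$, the measure $\sigma_x$ is concentrated on a set of the form
\[
Q_x=\{p(x)\}\times T_\mu(x)^\perp\subset T_x.
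\]
If $\nu\ll\Haus^n$, then moreover $\sigma_x\ll\Haus^{m(x)}$ for $\mu$-almost every $x$.
\end{prop}

\begin{proof}
Fix one absolutely continuous $\nu^0\in\ProbTwo(\X)$. Let $\sigma^0_x$ be the velocity laws of the optimal geodesic plan from $\mu$ to $\nu^0$, and let $\varphi_R$ be the corresponding functions from Lemma \ref{lem:potentials}. We define
\[
T_\mu(x):=\bigcap_R\Lin_x(\varphi_R).
\]
For almost every $x$, that lemma shows that $\sigma_x^0$ is concentrated on an isometric copy of $T_\mu(x)^\perp$, which has Hausdorff dimension $m(x)$.

Let $g$ be semiconcave, and set $g_R:=g+\varphi_1+\dots+\varphi_R$. Every semiconcave $F$ satisfies $\D_xF(w)+\D_xF(-w)\le0$ on $\Lin_x$, so the linearity space of a sum is the intersection of those of its terms. In particular, $\Lin_x(g_R)=\Lin_x(g)\cap T_\mu(x)$ for $R$ large, depending on $x$. Theorem \ref{thm:spread}, applied to every $g_R$, gives
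\[
\sigma_x^0\ll\Haus^{\,n-\dim(\Lin_x(g)\cap T_\mu(x))}
\]
at almost every point of the domain of $g$. The exponent cannot exceed $m(x)$, so $T_\mu(x)\subset\Lin_x(g)$. Any other field with this property is almost everywhere contained in all the $\Lin_x(\varphi_R)$, and hence in $T_\mu(x)$.

For a general $\Pi$, we apply the inclusion just proved to the functions that Lemma \ref{lem:potentials} associates with $(e_0,e_1)_\#\Pi$. This shows that $\sigma_x$ is concentrated on a set $Q_x$ as in the statement. The last claim is Theorem \ref{thm:spread} for the functions $\varphi_1+\dots+\varphi_R$.
\end{proof}

The map $\dot\gamma_0\mapsto\gamma_1$ is Lipschitz on bounded sets, but it could a priori send a subset of $Q_x$ of positive measure to a null set. The next two lemmas exclude this for the geodesics used by the plan. Estimate \eqref{eq:short} below is a form of the contraction property of gradient curves of semiconcave functions, cf.\ \cite{Pet07,Pet11}.

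\begin{lemma}\label{lem:back}
Let $\Pi$ be an optimal geodesic plan with $(e_1)_\#\Pi\ll\Haus^n$, and let $0<t<1$. Then $\Pi$ is concentrated on a countable union of Borel sets, on each of which $\gamma_t$ is a Lipschitz function of $\gamma_1$.
\end{lemma}

\begin{proof}
It suffices to consider the compact set $\G:=\G_R\cap\supp\Pi$ for fixed $R$. Let $\gamma,\bar\gamma\in\G$ and $r(s):=\di(\gamma_s,\bar\gamma_s)$. Take $s\in(0,1)$ at which $r$ is positive and differentiable. Let $v,\bar v$ be the forward velocities of $\gamma,\bar\gamma$ at time $s$, and let $w,\bar w$ be the initial velocities of a geodesic from $\gamma_s$ to $\bar\gamma_s$ and of its reverse. We bound $r$ by the sum of the distances to the midpoint of this geodesic. The first variation formula then gives
\[
r(s)r'(s)\le-\ip vw-\ip{\bar v}{\bar w}.
\]
The two backward geodesics, from time $s$ to time $0$, form a monotone set by Proposition \ref{prop:OT}. Their initial velocities are $-sv\in\Lin_{\gamma_s}$ and $-s\bar v\in\Lin_{\bar\gamma_s}$. Hence \eqref{eq:mono} yields $r'(s)\le Cr(s)/s$, with $C$ depending only on $R$ and $\X$. This also holds almost everywhere on $\{r=0\}$, and Gronwall's inequality gives
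\begin{equation}\label{eq:short}
\di(\gamma_1,\bar\gamma_1)\le t^{-C}\di(\gamma_t,\bar\gamma_t).
\end{equation}

Thus $S(\gamma_t):=\gamma_1$ defines a Lipschitz map on the compact set $e_t(\G)$. By (A4), it can be read in countably many bi-Lipschitz charts, apart from a subset of its domain whose image is $\Haus^n$-null. By the area formula and \cite[3.2.2]{Fed}, there are countably many Borel sets $A_i\subset e_t(\G)$ on which $S$ is bi-Lipschitz and such that $S(e_t(\G)\setminus\bigcup_iA_i)$ is $\Haus^n$-null. Since $(e_1)_\#\Pi\ll\Haus^n$, the sets $\G\cap e_t^{-1}(A_i)$ cover $\Pi$-almost all of $\G$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $Q\subset T_x$ be isometric to an Alexandrov space of dimension $m\ge1$. Let $\mathcal K$ be a compact set of geodesics from $x$ whose initial velocities form a set $W\subset Q$ with $\Haus^m(W)>0$. Then $\Haus^m(e_t(\mathcal K))>0$ for all sufficiently small $t>0$.
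\end{lemma}

\begin{proof}
Bi-Lipschitz charts cover $\Haus^m$-almost all of $Q$. After shrinking $\mathcal K$, we thus have a bi-Lipschitz map $\Phi$ from $W$ onto a compact set $A\subset\R^m$ of positive measure. Let $\ell$ be its Lipschitz constant. We define Lipschitz maps $\psi^t\colon\X\to\R^m$ and maps $\Psi^t\colon A\to\R^m$ by
\[
\psi_i^t(y):=\min_{\eta\in\mathcal K}\Big(\Phi_i(\dot\eta_0)+\frac\ell t\,\di(y,\eta_t)\Big),\qquad\Psi^t\big(\Phi(\dot\gamma_0)\big):=\psi^t(\gamma_t).
\]
By \eqref{eq:hinge}, the maps $\Psi^t$ are Lipschitz uniformly in $t$, and so are the functions $(\dot\gamma_0,\dot\eta_0)\mapsto\di(\gamma_t,\eta_t)/t$ on $W\times W$. As $t\to0$, the latter converge to $\di_x$ pointwise, hence uniformly. It follows that $\Psi^t\to\id$ uniformly on $A$. By extending and truncating the components of $\Psi^t-\id$, we may assume that the $\Psi^t$ are uniformly Lipschitz on $\R^m$ and converge uniformly to the identity there.

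The weak$^*$ continuity of Jacobian determinants gives $\int_A\det\nabla\Psi^t\de\Leb^m\to\Leb^m(A)>0$. By the area formula, the set $\Psi^t(A)=\psi^t(e_t(\mathcal K))$ has positive measure for small $t$. Since $\psi^t$ is Lipschitz, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
Lift $\pi$ to an optimal geodesic plan $\Pi$, so that $\pi_x=(e_1)_\#\Pi_x$ for almost every $x$, and apply Proposition \ref{prop:field}. The set $Q_x$ is an Alexandrov space of dimension $m(x)$. It is therefore countably $\Haus^{m(x)}$-rectifiable, and it is a point if $m(x)=0$. Together with \eqref{eq:hinge}, this proves (a).

Assume now that $\nu\ll\Haus^n$. Let $\G$ be the intersection, over $t=1/2,1/3,\dots$, of the sets of full measure provided by Lemma \ref{lem:back}. Almost every $x$ satisfies $\Pi_x(\G)=1$ as well as the conclusions of Proposition \ref{prop:field}. Fix such a point with $m:=m(x)\ge1$, the case $m=0$ being trivial.

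Suppose that a Borel set $N\subset\X$ has $\Haus^m(N)=0$ and $\pi_x(N)>0$. Choose a compact set $\mathcal K\subset\G$ with $\Pi_x(\mathcal K)>0$, consisting of geodesics from $x$ to $N$ with initial velocity in $Q_x$. Since $\sigma_x\ll\Haus^m$, their initial velocities form a set of positive $\Haus^m$-measure. On the other hand, for $t=1/2,1/3,\dots$ the set $e_t(\mathcal K)$ is covered by countably many Lipschitz images of subsets of $N$, so it is $\Haus^m$-null. This contradicts Lemma \ref{lem:small} and proves (b).
\end{proof}

In general metric spaces one can often prove only that the distance travelled is determined by the starting point, a conclusion known as the metric Brenier theorem, see \cite{AR}. On a finite-dimensional Alexandrov space, this conclusion for a single absolutely continuous target is already equivalent to the full theorem.

\begin{corollary}
Let $\mu,\nu\in\ProbTwo(\X)$ with $\nu\ll\Haus^n$, and let $\pi$ be the optimal plan from $\mu$ to $\nu$. If $\di(x,y)$ agrees $\pi$-almost everywhere with a function of $x$, then $\mu$ satisfies all the conditions of Theorem \ref{thm:main1}.
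\end{corollary}

\begin{proof}
For almost every $x$, the measure $\sigma_x$ is concentrated on $\{v\in Q_x:|v|=r\}$ for some $r\ge0$. If $m(x)\ge1$, this set is a point or a sphere about the vertex of the cone $Q_x$, so it is $\Haus^{m(x)}$-null. Proposition \ref{prop:field} therefore forces $m=0$ almost everywhere, which is condition (iv).
\end{proof}

\begin{thebibliography}{BGP92}

\bibitem[AB18]{AB} L.~Ambrosio and J.~Bertrand. DC calculus. \emph{Math. Z.} 288 (2018).

\bibitem[AM16]{AM} G.~Alberti and A.~Marchese. On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. \emph{Geom. Funct. Anal.} 26 (2016).

\bibitem[AR14]{AR} L.~Ambrosio and T.~Rajala. Slopes of Kantorovich potentials and existence of optimal transport maps in metric measure spaces. \emph{Ann. Mat. Pura Appl.} 193 (2014).

\bibitem[Aus25]{Aus} A.~Aussedat. Local structure of centred tangent cones in the Wasserstein space. Preprint, 2025.

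\bibitem[BBI01]{BBI} D.~Burago, Yu.~Burago and S.~Ivanov. \emph{A Course in Metric Geometry}. American Mathematical Society, 2001.

\bibitem[Ber]{BerH} J.~Bertrand. Habilitation thesis, Universit\'e de Toulouse.

\bibitem[Ber08]{Ber08} J.~Bertrand. Existence and uniqueness of optimal maps on Alexandrov spaces. \emph{Adv. Math.} 219 (2008).

\bibitem[BGP92]{BGP} Yu.~Burago, M.~Gromov and G.~Perelman. A.~D.~Alexandrov spaces with curvature bounded below. \emph{Russian Math. Surveys} 47 (1992).

\bibitem[Bre91]{Bre} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44 (1991).

\bibitem[CD10]{CD} L.~Caravenna and S.~Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. \emph{J. Funct. Anal.} 258 (2010).

\bibitem[CH15]{CH} F.~Cavalletti and M.~Huesmann. Existence and uniqueness of optimal transport maps. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 32 (2015).

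\bibitem[Fed69]{Fed} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem[Gig11]{Gig11} N.~Gigli. On the inverse implication of Brenier--McCann theorems and the structure of $(\mathscr P_2(M),W_2)$. \emph{Methods Appl. Anal.} 18 (2011).

\bibitem[Gig12]{Gig12} N.~Gigli. Optimal maps in non branching spaces with Ricci curvature bounded from below. \emph{Geom. Funct. Anal.} 22 (2012).

\bibitem[GM96]{GM} W.~Gangbo and R.~J.~McCann. The geometry of optimal transportation. \emph{Acta Math.} 177 (1996).

\bibitem[Kel17]{Kell} M.~Kell. Transport maps, non-branching sets of geodesics and measure rigidity. \emph{Adv. Math.} 320 (2017).

\bibitem[LMS24]{LMS} S.~Li, M.~Magnabosco and T.~Schultz. Metric conditions that guarantee existence and uniqueness of Optimal Transport maps. arXiv:2410.22567, 2024.

\bibitem[McC01]{McC} R.~J.~McCann. Polar factorization of maps on Riemannian manifolds. \emph{Geom. Funct. Anal.} 11 (2001).

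\bibitem[OS94]{OS} Y.~Otsu and T.~Shioya. The Riemannian structure of Alexandrov spaces. \emph{J. Differential Geom.} 39 (1994).

\bibitem[Per94]{Per} G.~Perelman. DC structure on Alexandrov space. Preprint, 1994.

\bibitem[Pet07]{Pet07} A.~Petrunin. Semiconcave functions in Alexandrov's geometry. \emph{Surveys in Differential Geometry} XI, International Press, 2007.

\bibitem[Pet11]{Pet11} A.~Petrunin. Alexandrov meets Lott--Villani--Sturm. \emph{M\"unster J. Math.} 4 (2011).

\bibitem[RS22]{RS} T.~Rajala and T.~Schultz. Optimal transport maps on Alexandrov spaces revisited. \emph{Manuscripta Math.} 169 (2022). arXiv:1803.10023.

\bibitem[Vil09]{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Zaj79]{Zaj} L.~Zaj\'i\v cek. On the differentiation of convex functions in finite and infinite dimensional spaces. \emph{Czechoslovak Math. J.} 29 (1979).

\bibitem[Zam82]{Zam} T.~Zamfirescu. Many endpoints and few interior points of geodesics. \emph{Invent. Math.} 69 (1982).

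\end{thebibliography}

\end{document}
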